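# Secure Identification via Classical-Quantum Channels Against a Wiretapper with Bounded Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the dichotomy theorem of Boche, Deppe and Winter, a wiretap cqq-channel with zero secrecy capacity has zero secure identification capacity. We determine how far this converse extends to a wiretapper who can keep unlimited classical data but only $r$ qubits per channel use. Secrecy is then required for all messages outside a list that may depend on her attack. In our codes the list has exponential size, while the number of messages is doubly exponential.

For finite alphabets and dimensions, the converse survives when $r$ exceeds $r_*$, the maximal entropy of the quantum part of her output in the Koashi–Imoto decomposition. This threshold is optimal for every wiretapper channel. Indeed, if the receiver and the wiretapper have the same channel and $r<r_*$, the capacity is the maximal Holevo information over the inputs for which that entropy is at least $r$, and the strong converse holds. This value is positive and can lie strictly below the transmission capacity, so the dichotomy fails. On the same channels, simultaneous codes have capacity zero. The boundary case $r=r_*>0$ remains open.

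## I. Introduction

In the identification problem of Ahlswede and Dueck [1], the receiver has one message in mind and must decide whether it was sent. The number of messages can then grow doubly exponentially with the block length. Löber [2] brought the problem to quantum channels and distinguished two kinds of codes. In a simultaneous code, a single measurement answers all the questions that the receiver might ask. In a general code, the measurement may depend on the question. For a classical-quantum channel (cq-channel) $W$, both kinds have capacity equal to the transmission capacity $C(W)$ [2], [3].

Ahlswede and Zhang [4] added a wiretapper to the classical model. Boche, Deppe and Winter [5] treated wiretap cqq-channels $(W,V)$, where $W$ leads to the receiver (Bob) and $V$ to the wiretapper (Eve). They proved that the secure identification capacity is $C(W)$ if the secrecy capacity $C_S(W,V)$ is positive, and zero otherwise. Simultaneous codes again lose nothing.

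The converse in [5] lets Eve choose her measurement after she knows which messages she wants to tell apart. If she learns this only after the transmission, she has to store her quantum state. In the present paper we ask how much of it she has to store for the converse to hold.

We allow Eve any joint operation on her $n$ outputs, after which she keeps unlimited classical data and $nr$ qubits. The case $r=0$ is Löber's simultaneity condition, imposed on the wiretapper. Eve can always aim her measurement at a few chosen messages, so we ask for secrecy outside a list that depends on her attack. We call the resulting capacity $C_r(W,V)$.

Let $S_V(P)$ be the entropy of the quantum part of Eve's output for the input distribution $P$ (Definition 2.7), and let $r_*(V)=\max_P S_V(P)$. For finite alphabets and dimensions we prove
$$
C_r(W,V)\le \max\{I(P;W): S_V(P)\ge r\}\qquad\text{if } C_S(W,V)=0,
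$$
where an empty maximum is zero. Equality holds if $V=W$ and $r\ne r_*(V)$. Thus the converse of [5] extends to all $r>r_*(V)$, and it fails for every smaller $r$. In particular, on any cq-channel with non-commuting outputs, one can identify at the full rate $C(W)$ while hiding the message from a wiretapper who receives the same states but has no quantum memory. This requires non-simultaneous codes.

The closest earlier work is that of Gavinsky and Ito [6], who introduced quantum fingerprints with negligible accessible information and showed that they have no classical counterpart. The idea that identification can hide the message from a measuring adversary is theirs. In their setting the sender prepares states of her choice on a noiseless quantum system, the adversary has no quantum memory, and no capacity is determined.

The underlying effect is information locking [7], which has been studied for transmission over noisy channels in [8], [9]. Memory bounds like ours are used in bounded-storage cryptography, for example for password identification [10], which is a different task. For BB84 states, security is known against adversaries who store almost all the qubits [11].

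The entropy $S_V$ comes from the work of Koashi and Imoto on blind compression [12], for which Kuroiwa [13] recently proved an exponential strong converse. For secrecy we need a related estimate, on the Rényi information that Eve retains when classical storage is free. We derive it from the multiplicativity of completely bounded norms [14], which Gupta and Wilde [16] used for a strong converse in channel coding. Turning an affine entropy bound into a weight in a Rényi entropy is an idea from entropy accumulation [17], [18].

Section II contains the definitions and the results we quote. In Section III we bound the information in Eve's memory. Section IV gives a direct part and a converse for general wiretap cqq-channels, and Section V shows that they meet when $V=W$. Section VI discusses examples and continuity.

## II. Basic definitions and results

All alphabets and dimensions are finite, logarithms are binary, and $h$ is the binary entropy. A cq-channel is a map $W:\mathcal X\to\mathcal S(\mathcal B)$ into the states on $\mathcal B$. We write $W(x^n)=W(x_1)\otimes\cdots\otimes W(x_n)$ and extend $W$ linearly to measures on inputs. The Holevo information is
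$$
I(P;W)=S(W(P))-S(W|P),\qquad S(W|P)=\sum_xP(x)S(W(x)),
$$
and $C(W)=\max_PI(P;W)$. Conditional von Neumann entropy is denoted $H(\cdot|\cdot)$. For typical projectors, data processing and the gentle measurement lemma, see [23].

A wiretap cqq-channel is a pair of cq-channels $W:\mathcal X\to\mathcal S(\mathcal B)$ and $V:\mathcal X\to\mathcal S(\mathcal E)$. Without loss of generality the supports of the $V(x)$ span $\mathcal E$. We put $d=\dim\mathcal E$.

### A. Identification and secrecy

**Definition 2.1.** An *$(n,N,\lambda_1,\lambda_2)$ ID-code* consists of distributions $P_i$ on $\mathcal X^n$ and operators $0\le D_i\le\mathbb 1$, for $i\in[N]$, such that
$$
\operatorname{Tr}W(P_i)D_i\ge1-\lambda_1,\qquad \operatorname{Tr}W(P_j)D_i\le\lambda_2\quad(i\ne j).
$$
It is *simultaneous* if all the tests $(D_i,\mathbb 1-D_i)$ are coarse-grainings of one POVM.

The secure identification capacity $C_{\rm SID}$ of [5] is the best rate $\frac1n\log\log N$ under the additional condition
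$$
\tfrac12\|V(P_i)-V(P_j)\|_1\le\mu\quad\text{for all }i,j, \tag{1}
$$
with arbitrarily small $\lambda_1,\lambda_2,\mu$.

**Theorem 2.2** ([5, Theorem 4.5 and its proof]). *$C_{\rm SID}(W,V)$ equals $C(W)$ if $C_S(W,V)>0$, and zero otherwise. Moreover, if some ID-code with two messages satisfies (1) with $\lambda_1,\lambda_2,\mu\le\frac1{15}$, then $C_S(W,V)>0$.*

**Definition 2.3.** For $r\geq0$, an *attack of rate $r$* on $\mathcal E^{\otimes n}$ is a quantum channel
$$
\Lambda(\rho)=\sum_z|z\rangle\langle z|\otimes\Lambda_z(\rho).
$$
Here $z$ ranges over an arbitrary finite set, and the $\Lambda_z$ are completely positive maps into the operators on $\mathbb C^m$, with $m\le2^{nr}$.

**Definition 2.4.** An ID-code is *$(\mu,L)$-secret against rate $r$* if for every attack $\Lambda$ of rate $r$ there is a list $\mathcal L\subset[N]$ with $|\mathcal L|\le L$ such that
$$
\tfrac12\|\Lambda(V(P_i))-\Lambda(V(P_j))\|_1\le\mu\quad\text{for all }i,j\notin\mathcal L .
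$$
Let $N_r(n,\lambda_1,\lambda_2,\mu)$ be the largest $N$ for which some $(n,N,\lambda_1,\lambda_2)$ ID-code is $(\mu,N/2)$-secret against rate $r$. We define
$$
C_r(W,V)=\inf_{\lambda_1,\lambda_2,\mu>0}\ \liminf_{n\to\infty}\frac1n\log\log N_r(n,\lambda_1,\lambda_2,\mu),
$$
reading $\log\log1$ as $0$. Restricting to simultaneous codes defines $C_r^{\rm sim}(W,V)$.

**Remark 2.5.** The attack may depend on the code, and there is no secret key. A list is needed for the memory bound to have any effect. With $L=0$ we recover (1) for every $r$, since Eve can apply the Helstrom measurement for a fixed pair. For $r\ge\log d$ the identity is an attack, and deleting its list shows that $C_r=C_{\rm SID}$.

We allow $L=N/2$ only to make the converses stronger. Our codes have $L=d^{4n}$, so any intermediate convention gives the same results. A message with min-entropy $4n\log d+b$ falls into such a list with probability at most $2^{-b}$. For comparison, the messages themselves are exponentially many bits long.

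### B. The quantum part of a cq-channel

We state the Koashi–Imoto theorem with the redundant factors removed.

**Theorem 2.6** ([12]). *There is a decomposition $\mathcal E=\bigoplus_k\mathcal E_k\otimes\mathcal F_k$ with*
$$
V(x)=\bigoplus_kp(k|x)\,\rho_{k|x}\otimes\omega_k,
$$
*where the states $\omega_k$ do not depend on $x$, such that the reduced channel*
$$
V^\circ(x)=\bigoplus_kp(k|x)\,\rho_{k|x}
$$
*has the following property. Every quantum channel on $\bigoplus_k\mathcal E_k$ that fixes all $V^\circ(x)$ has Kraus operators of the form $\bigoplus_kc_k\mathbb 1_{\mathcal E_k}$.*

Eve can convert $V$ and $V^\circ$ into each other. Replacing $V$ by $V^\circ$ therefore preserves secrecy against rate $r$, Holevo informations, and trace norms of real linear combinations of outputs.

**Definition 2.7.** Writing $V^\circ(P)=\bigoplus_kp(k|P)\rho_{k|P}$, we set
$$
S_V(P)=\sum_kp(k|P)\,S(\rho_{k|P}),\qquad r_*(V)=\max_PS_V(P).
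$$

As a conditional entropy, $S_V$ is continuous and concave. If the $V(x)$ generate the full matrix algebra, then $S_V(P)=S(V(P))$.

We have $r_*(V)=0$ exactly when all $\mathcal E_k$ are one-dimensional. This holds exactly when the $V(x)$ commute: in that case dephasing in a common eigenbasis fixes all $V^\circ(x)$, and Theorem 2.6 applies.

### C. Rényi entropies and covering

For $\alpha\ge1$, $s=1-1/\alpha$ and $Y\ge0$ on $K\otimes A$, let
$$
\|Y\|_{(1,\alpha)}=\inf_\tau\big\|(\tau^{-s/2}\otimes\mathbb 1)\,Y\,(\tau^{-s/2}\otimes\mathbb 1)\big\|_\alpha ,
$$
where $\tau$ ranges over the full-rank states on $K$. For a state $\omega$,
$$
\log\|\omega\|_{(1,\alpha)}=-sH_\alpha(A|K)_\omega,
$$
where $H_\alpha$ is the optimized sandwiched conditional Rényi entropy. It satisfies $H_\alpha\le H$. By [17, Lemma B.9],
$$
H_\alpha(A|K)\ge H(A|K)-(\alpha-1)\log^2(1+2|A|) \tag{2}
$$
for $1<\alpha<1+1/\log(1+2|A|)$. We also use that $H(A|K)$ is uniformly continuous in trace norm, with a modulus depending only on $|A|$ [19].

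**Theorem 2.8** ([14]; see [15, Eq. (1) and Theorem 1]). *For $1\le q\le p$ and a completely positive map $\Phi$, put*
$$
\nu(\Phi)=\sup_K\ \sup_{0\ne Y\ge0}\frac{\|(\mathrm{id}_K\otimes\Phi)(Y)\|_{(1,p)}}{\|Y\|_{(1,q)}}.
$$
*Then $\nu(\Phi^{\otimes n})=\nu(\Phi)^n$.*

The next lemma is a form of the soft covering bound of Cheng and Gao [20]. We include its short proof.

**Lemma 2.9.** *Let $\rho_1,\dots,\rho_M$ be i.i.d. random states and $\tau$ a full-rank state. For $0<t\le\frac12$ and $p=1/(1-t)$,*
$$
\mathbb E\Big\|\frac1M\sum_l\rho_l-\mathbb E\rho_1\Big\|_1\le2M^{-t}\Big(\mathbb E\|\tau^{-t/2}\rho_1\tau^{-t/2}\|_p^p\Big)^{1/p}.
$$

**Proof.** Put $Y_l=\tau^{-t/2}\rho_l\tau^{-t/2}$. Hölder's inequality gives $\|\tau^{t/2}Y\tau^{t/2}\|_1\le\|Y\|_p$. By symmetrization with independent uniform signs $s_l$, the left side is therefore at most $\frac2M\mathbb E\|\sum_ls_lY_l\|_p$.

For $p\le 2$, the Clarkson–McCarthy inequality reads
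$$
\tfrac12\big(\|Y+Z\|_p^p+\|Y-Z\|_p^p\big)\le\|Y\|_p^p+\|Z\|_p^p.
$$
Iterating it yields $\mathbb E\|\sum_ls_lY_l\|_p^p\le M\,\mathbb E\|Y_1\|_p^p$. Jensen's inequality completes the proof. ∎

## III. Information in a bounded quantum memory

In this section $P$ has full support, so $\sigma=V(P)$ is invertible. Let $\varphi$ be a purification of $\sigma$ on $\mathcal E\otimes A$, with $A\cong\mathcal E$. For a quantum channel $T$ from $\mathcal E$ to a system $K$, the coherent information is $I_c(\sigma,T)=-H(A|K)$, evaluated on $(T\otimes\mathrm{id})(\varphi)$.

**Definition 3.1.** For $r\ge0$, let
$$
\chi_r(P;V)=\sup\{I(P;T\circ V):I_c(\sigma,T)\le r\},
$$
where the output of $T$ may have any finite dimension.

We first show that below $S_V(P)$ this constraint forces a loss of information.

**Lemma 3.2.** *If $0\le r<S_V(P)$, then $\chi_r(P;V^\circ)<I(P;V)$.*

**Proof.** We may assume $V=V^\circ$. Suppose that $I_c(\sigma,T_l)\le r$ and $I(P;T_l\circ V)\to I(P;V)$. The loss of Holevo information is the $P$-average of the non-negative numbers
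$$
D(V(x)\|\sigma)-D(T_l(V(x))\|T_l(\sigma)),
$$
so each of them tends to zero.

By the universal recovery theorem [21], there is a channel $R_l$, depending only on $\sigma$ and $T_l$, such that each of these numbers is at least $-2\log F(V(x),R_lT_l(V(x)))$. Here $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$. The channels $R_lT_l$ act on the fixed space $\mathcal E$, so a subsequence converges to a channel $T$ that fixes every $V(x)$. Data processing and continuity give $I_c(\sigma,T)\le r$.

On the other hand, by Theorem 2.6 the environment of $T$ on input $\sigma$ is a mixture of pure states with weights $p(k|P)$. Hence
$$
I_c(\sigma,T)\ge S(\sigma)-H(p(\cdot|P))=S_V(P)>r,
$$
a contradiction. ∎

The next theorem shows that this single-letter quantity controls joint attacks on any number of outputs, in the form required by Lemma 2.9.

**Theorem 3.3.** *Let $R'>\chi_r(P;V)$. There is $t\in(0,\frac12]$ such that, for every $n$ and every attack $\Lambda$ of rate $r$, some full-rank state $\tau$ satisfies*
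$$
\Big(\sum_{x^n}P^n(x^n)\,\|\tau^{-t/2}\Lambda(V(x^n))\tau^{-t/2}\|_p^p\Big)^{1/p}\le2^{ntR'},\qquad p=\frac1{1-t}. \tag{3}
$$

**Proof.** The case $d=1$ is trivial, so assume $S(\sigma)>0$. Write $\chi_r=\chi_r(P;V)$. Choose $|\varphi\rangle=\sum_e\sqrt{\sigma_e}\,|e\rangle|e\rangle$ in an eigenbasis of $\sigma$, and define a POVM on $A$ by
$$
M_x=P(x)\big(\sigma^{-1/2}V(x)\sigma^{-1/2}\big)^{\mathsf T}.
$$
Then $\operatorname{Tr}_A(\mathbb 1\otimes M_x)\varphi=P(x)V(x)$. For a state $\omega$ on $K\otimes A$, let $H(X|K)_\omega$ denote the conditional entropy of the outcome of this POVM.

*1. An affine entropy bound.* For a state $\beta$ on $A$ and $s\ge-S(\beta)$, let
$$
f(\beta,s)=\inf\{H(X|K)_\omega:\ \omega_A=\beta,\ -H(A|K)_\omega\le s\},
$$
with the infimum over all $K$ and $\omega$. This function is bounded and non-increasing in $s$. It is convex, because a classical flag in $K$ averages both conditional entropies.

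Every extension of $\sigma$ has the form $(T\otimes\mathrm{id})(\varphi)$ for a channel $T$. Therefore $f(\sigma,r)=H(P)-\chi_r$.

Since $\sigma>0$ and $r>-S(\sigma)$, the point $(\sigma,r)$ lies in the relative interior of the domain. So $f$ has a subgradient there: for some Hermitian $\Theta$ and some $\kappa\ge0$,
$$
f(\beta,s)\ge H(P)-\chi_r+\operatorname{Tr}\Theta(\beta-\sigma)-\kappa(s-r).
$$
A trivial $K$ gives $f(\sigma,-S(\sigma))\le H(P)$. Thus $\kappa(S(\sigma)+r)\le\chi_r\le S(\sigma)$, and so $\kappa\le1$.

Put $J=-\sum_xM_x\log P(x)$, so that $\operatorname{Tr}\sigma J=H(P)$, and put
$$
\Gamma=\Theta-J+\big(H(P)-\chi_r+\kappa r-\operatorname{Tr}\Theta\sigma\big)\mathbb 1 .
$$
For every $K$ and $\omega$ we obtain
$$
H(X|K)_\omega\ge\kappa H(A|K)_\omega+\operatorname{Tr}\omega_A(J+\Gamma),\qquad \operatorname{Tr}\sigma\Gamma=\kappa r-\chi_r. \tag{4}
$$

*2. A bound on a completely bounded norm.* Let $p=1/(1-t)$ and $q=1/(1-\kappa t)$, so that $1\le q\le p$. Consider the completely positive map
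$$
\Phi_t(Y)=\sum_xP(x)^{-t}\operatorname{Tr}\big(M_x2^{t\Gamma/2}Y2^{t\Gamma/2}\big)\,|x\rangle\langle x| .
$$
All error terms below refer to $t\to0$ and are uniform in $K$, $\omega$, $n$ and $\Lambda$.

For a state $\omega$, write $(\mathrm{id}\otimes\Phi_t)(\omega)=c\,\xi$ with a state $\xi$ and a number $c>0$. A first-order expansion gives
$$
\log c=t\operatorname{Tr}\omega_A(J+\Gamma)+O(t^2).
$$
The map $\Phi_t-\Phi_0$ has diamond norm $O(t)$, so $\|\xi-(\mathrm{id}\otimes\Phi_0)(\omega)\|_1=O(t)$. By (2) and the continuity of conditional entropy, $H_p(X|K)_\xi\ge H(X|K)_\omega-o(1)$. Using $H_q\le H$ and then (4), we find
$$
\begin{aligned}
\log\frac{\|c\,\xi\|_{(1,p)}}{\|\omega\|_{(1,q)}}
&=\log c-tH_p(X|K)_\xi+\kappa tH_q(A|K)_\omega\\
&\le t\big[\operatorname{Tr}\omega_A(J+\Gamma)-H(X|K)_\omega+\kappa H(A|K)_\omega\big]+o(t)\\
&\le o(t).
\end{aligned}
$$
Theorem 2.8 now gives
$$
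\nu(\Phi_t^{\otimes n})\le2^{n\,o(t)}. \tag{5}
$$

*3. The memory bound.* Let $K$ be the output system of the attack $\Lambda$, and put
$$
Y=(2^{-t\Gamma/2})^{\otimes n}\,(\Lambda\otimes\mathrm{id})(\varphi^{\otimes n})\,(2^{-t\Gamma/2})^{\otimes n},
$$
with $\Gamma$ acting on the copies of $A$. By (4),
$$
\operatorname{Tr}Y=(\operatorname{Tr}\sigma2^{-t\Gamma})^n=2^{n(t\chi_r-t\kappa r+O(t^2))}. \tag{6}
$$
We have $Y=\bigoplus_zY_z$ with $Y_z\geq0$ on $\mathbb C^m\otimes A^{\otimes n}$, where we omit outcomes that never occur. Let $y_z=\operatorname{Tr}Y_z/\operatorname{Tr}Y$, and insert the state $\bigoplus_zy_z\mathbb 1/m$ into the definition of the norm. Since $\|Y_z\|_q\le\operatorname{Tr}Y_z$ and $q(1-\kappa t)=1$,
$$
\|Y\|_{(1,q)}\le m^{\kappa t}\Big(\sum_zy_z^{\,q(1-\kappa t)}\Big)^{1/q}\operatorname{Tr}Y\le2^{nt\kappa r}\operatorname{Tr}Y. \tag{7}
$$
Finally,
$$
(\mathrm{id}\otimes\Phi_t^{\otimes n})(Y)=\sum_{x^n}P^n(x^n)^{1/p}\,\Lambda(V(x^n))\otimes|x^n\rangle\langle x^n| .
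$$
The $(1,p)$-norm of this operator is the infimum over $\tau$ of the left side of (3). By (5), (6) and (7), it is at most $2^{n(t\chi_r+o(t))}$. For a sufficiently small fixed $t$, this is strictly less than $2^{ntR'}$. ∎

## IV. Secure identification in the presence of a memory-bounded wiretapper

We begin with the direct part. Each message is represented by a random codebook, which is small enough for Bob to recognize and large enough to randomize Eve's memory.

**Theorem 4.1.** *Let $P$ have full support and $I(P;W)>\chi_r(P;V)$. Then*
$$
C_r(W,V)\ge I(P;W),
$$
*and every smaller rate is achieved with lists of size $L=d^{4n}$. The same conclusion holds if $P$ has full support, $I(P;W)\ge I(P;V)$ and $S_V(P)>r$.*

**Proof.** The second statement follows from the first, applied to $V^\circ$, together with Lemma 3.2.

For the first, we combine concentration with a net argument, as in [7]. The following lemma provides the net.

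**Lemma 4.2.** *For $0<\varepsilon<1$ there is a set $\mathcal N$ of at most $(3/\varepsilon)^{2d^{4n}}$ attacks of rate $r$ with the following property. For all Hermitian $\Delta_1,\dots,\Delta_L$ on $\mathcal E^{\otimes n}$ with $\|\Delta_i\|_1\le2$,*
$$
\sup_\Lambda\frac1{2L}\sum_i\|\Lambda(\Delta_i)\|_1\le\max_{\Lambda\in\mathcal N}\frac1{2L}\sum_i\|\Lambda(\Delta_i)\|_1+2\varepsilon,
$$
*where the supremum is over all attacks of rate $r$.*

**Proof.** Recording the Kraus index in $z$ cannot decrease trace norms. So we may assume $\Lambda_z(\rho)=G_z\rho G_z^\dagger$ with $G_z\ne0$. As $G_z$ has rank at most $d^n$, we may take $m=\min\{\lfloor2^{nr}\rfloor,d^n\}$.

Replace $G_z$ by $\sqrt{w_z}\,G_z$ with $w_z\ge0$. The objective is linear in $w$. The condition $\sum_zw_zG_z^\dagger G_z=\mathbb 1$ consists of $d^{2n}$ real linear equations and defines a compact polytope. An optimal vertex has at most $d^{2n}$ non-zero weights.

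It therefore suffices to consider isometries $U:\mathcal E^{\otimes n}\to\mathbb C^{d^{2n}}\otimes\mathbb C^m$, followed by dephasing of the first factor. In operator norm they lie in the unit ball of a real space of dimension at most $2d^{4n}$. By the volume bound, a maximal $\varepsilon$-separated set of them has at most $(3/\varepsilon)^{2d^{4n}}$ elements. If $\|U-U'\|\le\varepsilon$, then $\|U\Delta_iU^\dagger-U'\Delta_iU'^\dagger\|_1\le4\varepsilon$, which proves the lemma. ∎

Fix $\chi_r(P;V)<R'<R<I(P;W)$ and a small $\varepsilon>0$. Put
$$
M=\lceil2^{nR}\rceil,\qquad N=\lfloor e^{\varepsilon^2M/2}\rfloor,\qquad L=d^{4n}.
$$
Then $\frac1n\log\log N\to R$, and $L\le N/2$ for large $n$. Draw words $X_{il}$, for $i\in[N]$ and $l\in[M]$, independently from $P^n$. Let $P_i$ be the empirical distribution of $X_{i1},\dots,X_{iM}$.

*1. Errors of the first and second kind.* Let $\bar\rho=W(P)^{\otimes n}$, and let $D_i$ project onto the positive part of $W(P_i)-\bar\rho$. Put
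$$
F_i=\tfrac12\|W(P_i)-\bar\rho\|_1=\operatorname{Tr}(W(P_i)-\bar\rho)D_i .
$$
We claim that $\mathbb EF_i\to1$. Take $\delta>0$ with $R<I(P;W)-2\delta$. The conditionally typical projectors of the states $W(X_{il})$ have rank at most $2^{n(S(W|P)+\delta)}$. Consider the projector onto the sum of these $M$ ranges. Under $W(P_i)$ its expected probability tends to $1$. The typical eigenvalues of $\bar\rho$ are at most $2^{-n(S(W(P))-\delta)}$, so under $\bar\rho$ its probability is at most
$$
o(1)+M2^{-n(I(P;W)-2\delta)}\to0.
$$
This proves the claim.

Changing one word changes $F_i$ by at most $1/M$. For large $n$, McDiarmid's inequality gives
$$
\Pr\{F_i<1-2\varepsilon\}\le e^{-2\varepsilon^2M}.
$$
For $j\ne i$, the words of message $j$ are independent of $D_i$, so Hoeffding's inequality gives
$$
\Pr\{\operatorname{Tr}W(P_j)D_i>\operatorname{Tr}\bar\rho D_i+\varepsilon\}\le e^{-2\varepsilon^2M}.
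$$
If $F_i\ge1-2\varepsilon$, then $\operatorname{Tr}W(P_i)D_i\ge1-2\varepsilon$ and $\operatorname{Tr}\bar\rho D_i\le2\varepsilon$. So we obtain an $(n,N,2\varepsilon,3\varepsilon)$ ID-code, except with probability at most $N^2e^{-2\varepsilon^2M}\to0$.

*2. Secrecy.* Let $\Delta_i=V(P_i)-V(P)^{\otimes n}$. By Theorem 3.3 and Lemma 2.9, every fixed attack of rate $r$ satisfies
$$
\mathbb E\,\tfrac12\|\Lambda(\Delta_i)\|_1\le2^{-nt(R-R')}\le\varepsilon
$$
for large $n$, uniformly in $\Lambda$.

Fix $\Lambda\in\mathcal N$ and a set $\mathcal I\subset[N]$ of size $L$. The average $\frac1{2L}\sum_{i\in\mathcal I}\|\Lambda(\Delta_i)\|_1$ depends on $LM$ independent words, each of which changes it by at most $1/(LM)$. It therefore exceeds $2\varepsilon$ with probability at most $e^{-2\varepsilon^2LM}$. The probability that this happens for some $\Lambda\in\mathcal N$ and some $\mathcal I$ is at most
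$$
(3/\varepsilon)^{2L}N^Le^{-2\varepsilon^2LM}\le\big(9\varepsilon^{-2}e^{-\frac32\varepsilon^2M}\big)^L\to0 .
$$

Choose a code for which both steps succeed. By Lemma 4.2, for every attack $\Lambda$ of rate $r$, the average of $\frac12\|\Lambda(\Delta_i)\|_1$ over any $L$ messages is at most $4\varepsilon$. Hence fewer than $L$ messages have $\frac12\|\Lambda(\Delta_i)\|_1>4\varepsilon$. Taking these as the list shows that the code is $(8\varepsilon,L)$-secret. ∎

For the converse, define
$$
U_r(W,V)=\max\{I(P;W):S_V(P)\ge r\},
$$
with $U_r(W,V)=0$ if $r>r_*(V)$.

**Theorem 4.3.** *If $C_S(W,V)=0$, then $C_r(W,V)\le U_r(W,V)$ for all $r\geq0$. In particular, $C_r(W,V)=0$ for $r>r_*(V)$.*

**Proof.** Eve will store the outputs of all words whose type has small $S_V$. The remaining words can be covered as in the converse of Ahlswede and Winter [3]. We record the outcome in a lemma, which we will use again in Section V.

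**Lemma 4.4.** *Let $(W,V)$ be any wiretap cqq-channel, let $\varepsilon,\gamma>0$, and let $n$ be large. Suppose that an ID-code is $(\mu,N/2)$-secret against rate $r$ and that $\log\log N\ge n(U_r(W,V)+\gamma)$. Then there are messages $i\ne j$ and measures $0\le\hat P_i\le P_i$ and $0\le\hat P_j\le P_j$ such that*
$$
\|W(\hat P_i)-W(\hat P_j)\|_1\le2\varepsilon, \tag{8}
$$
$$
\tfrac12\|V(P_i)-V(P_j)\|_1\le\mu+\varepsilon+\|V(\hat P_i)-V(\hat P_j)\|_1. \tag{9}
$$

**Proof.** We may assume $V=V^\circ$. By continuity and compactness, there is $\delta>0$ such that $u=U_{r-3\delta}(W,V)$ satisfies $u+4\delta<U_r(W,V)+\gamma$. Call a type $Q$, and every word of that type, *light* if $S_V(Q)<r-3\delta$, and *heavy* otherwise. There are at most $T_n=(n+1)^{|\mathcal X|}$ types.

*1. Storing the light words.* This step is a version of universal compression [22]. For a light type $Q$ put
$$
\tau_k=2^{-\delta}\rho_{k|Q}+(1-2^{-\delta})\frac{\mathbb 1}{\dim\mathcal E_k},\qquad Z_Q=-\bigoplus_k\log\tau_k ,
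$$
where $\rho_{k|Q}$ is arbitrary if $p(k|Q)=0$. The norm of $Z_Q$ is bounded independently of $Q$, and
$$
\operatorname{Tr}V(Q)Z_Q\le S_V(Q)+\delta<r-2\delta .
$$
Sum $Z_Q$ over the $n$ positions, and let $\Pi_Q$ be the spectral projector of the sum for eigenvalues at most $n(r-\delta)$. By Chebyshev's inequality, $\operatorname{Tr}V(x^n)\Pi_Q\ge1-O(1/n)$ for all $x^n$ of type $Q$, uniformly in $Q$.

In the block labelled $k^n$, the projector $\Pi_Q$ selects the eigenvalues of the state $\tau_{k_1}\otimes\cdots\otimes\tau_{k_n}$ that are at least $2^{-n(r-\delta)}$. Its rank in that block is thus at most $2^{n(r-\delta)}$.

Let $\Pi$ project onto the sum of the ranges of all $\Pi_Q$, with $\Pi=0$ if there is no light type. It is block diagonal, and for large $n$ each block has rank at most $T_n2^{n(r-\delta)}\le2^{nr}$. By the gentle measurement lemma, for large $n$,
$$
\|V(x^n)-\Pi V(x^n)\Pi\|_1\le\varepsilon\quad\text{for all light }x^n. \tag{10}
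$$
Eve measures $k^n$ and $(\Pi,\mathbb 1-\Pi)$, and she keeps the state if the outcome is $\Pi$. This is an attack $\Lambda$ of rate $r$. It satisfies $\|\Lambda(\Delta)\|_1\ge\|\Pi\Delta\Pi\|_1$ for every block diagonal $\Delta$.

*2. Covering the heavy words.* For a heavy type $Q$ put $\tau=2^{-\delta}W(Q)+(1-2^{-\delta})\mathbb 1/\dim\mathcal B$. Then
$$
\sum_xQ(x)D(W(x)\|\tau)\le I(Q;W)+\delta\le u+\delta .
$$
With $p=1/(1-t)$, the sandwiched Rényi divergence $t^{-1}\log\|\tau^{-t/2}W(x)\tau^{-t/2}\|_p$ decreases to $D(W(x)\|\tau)$ as $t\downarrow0$. By Dini's theorem, the convergence is uniform on the compact set of states $\tau\ge(1-2^{-\delta})\mathbb 1/\dim\mathcal B$. So there is one $t\in(0,\frac12]$ such that, for all heavy $Q$ and all $x^n$ of type $Q$,
$$
\|(\tau^{\otimes n})^{-t/2}W(x^n)(\tau^{\otimes n})^{-t/2}\|_p\le2^{nt(u+2\delta)}.
$$
Let $M=\lceil2^{n(u+3\delta)}\rceil$. By Lemma 2.9, the output of any distribution on this type class is within $2\cdot2^{-nt\delta}\le\varepsilon/2$, in trace norm, of the average output of some $M$ words.

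Given a subprobability measure on the heavy words, apply this to each type and round the weights of the types down to multiples of $\varepsilon/(2T_n)$. The outputs of all such measures are then covered by at most
$$
\big((1+2T_n/\varepsilon)\,|\mathcal X|^{nM}\big)^{T_n}\le2^{2^{n(u+4\delta)}}<N/2
$$
trace norm balls of radius $\varepsilon$, for large $n$.

*3. Choosing the pair.* Let $\hat P_i$ be the restriction of $P_i$ to the heavy words. At least $N/2$ messages lie outside the list of the attack from step 1. For two of them, $W(\hat P_i)$ and $W(\hat P_j)$ lie in the same ball, which gives (8).

Put $\Delta=V(P_i)-V(P_j)$ and $\hat\Delta=V(\hat P_i)-V(\hat P_j)$. Secrecy gives $\|\Pi\Delta\Pi\|_1\le2\mu$, and (10) gives $\|\Delta-\Pi\Delta\Pi\|_1\le2\varepsilon+2\|\hat\Delta\|_1$. Together these imply (9). ∎

To prove the theorem, suppose that $C_r(W,V)>U_r(W,V)$. Apply the lemma to a code with $\lambda_1=\lambda_2=\mu=\varepsilon=\frac1{120}$. Let $a_i$ and $a_j$ be the total masses of $\hat P_i$ and $\hat P_j$. By (8),
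$$
2(1-\lambda_1-\lambda_2)\le\|W(P_i)-W(P_j)\|_1\le2\varepsilon+(1-a_i)+(1-a_j).
$$
Thus $a_i+a_j\le6\varepsilon$, and (9) gives $\frac12\|V(P_i)-V(P_j)\|_1\le8\varepsilon=\frac1{15}$. By Theorem 2.2, $C_S(W,V)>0$, a contradiction. ∎

## V. Secure identification via public cq-channels

We call a wiretap channel *public* if $V=W$, so that Eve receives the same states as Bob. Both $C_S$ and $C_{\rm SID}$ vanish for such channels. Here the bounds of the previous section coincide.

**Theorem 5.1.** *For every cq-channel $W$,*
$$
C_r(W,W)=\begin{cases}\max\{I(P;W):S_W(P)\ge r\}>0&\text{if }0\le r<r_*(W),\\[2pt] 0&\text{if }r>r_*(W).\end{cases}
$$
*In both cases the strong converse holds: for all $\lambda_1,\lambda_2,\mu>0$ with $\lambda_1+\lambda_2+\mu<1$,*
$$
\lim_{n\to\infty}\frac1n\log\log N_r(n,\lambda_1,\lambda_2,\mu)=C_r(W,W).
$$
*In contrast, $C_r^{\rm sim}(W,W)=0$ for every $r\ge0$.*

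**Proof.** For the direct part let $r<r_*(W)$, and let $P$ attain the maximum. By continuity there is $P'$ of full support with $S_W(P')>r$. By concavity, $P_\theta=(1-\theta)P+\theta P'$ has full support and satisfies $S_W(P_\theta)>r$ for $0<\theta\le1$. Theorem 4.1 gives $C_r(W,W)\ge I(P_\theta;W)$, and we let $\theta\to0$. The value is positive, because $r_*(W)>0$ implies that $W$ is not constant, and so $I(P';W)>0$.

For the converse choose $\varepsilon>0$ with $\lambda_1+\lambda_2+\mu+3\varepsilon<1$. Suppose that for some $\gamma>0$ the rate exceeds $U_r(W,W)+\gamma$ for arbitrarily large $n$. Since $V=W$, (8) and (9) give two messages with
$$
1-\lambda_1-\lambda_2\le\tfrac12\|W(P_i)-W(P_j)\|_1\le\mu+3\varepsilon,
$$
which is impossible.

If the code is simultaneous, Eve performs Bob's POVM, which is an attack of rate $0$. Her outcome distributions for any two messages then have distance at least $1-\lambda_1-\lambda_2>\mu$. At most one message lies outside the list, so $N\le2$. ∎

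For a wiretapper without quantum memory we obtain a dichotomy governed by commutativity.

**Corollary 5.2.** *For every cq-channel $W$,*
$$
C_0(W,W)=\begin{cases}C(W)&\text{if two of the states }W(x)\text{ do not commute},\\ 0&\text{otherwise.}\end{cases}
$$

**Proof.** In the first case $r_*(W)>0$, and Theorem 5.1 applies. In the second, Eve measures in a common eigenbasis. This preserves all trace distances, so again $N\le2$ whenever $\lambda_1+\lambda_2+\mu<1$. ∎

## VI. Intermediate capacities and continuity

Between $r=0$ and $r=r_*$, the capacity can take values other than $0$ and $C(W)$.

**Example 6.1.** For $0<a<1$ consider the qubit channel
$$
W_a(0)=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad W_a(1)=\frac12\begin{pmatrix}1&a\\a&1\end{pmatrix}.
$$
The two states generate the full matrix algebra. With $y=P(1)$ and $b=h(\frac{1-a}2)>0$, the entropy $S_{W_a}$ and the Holevo information are
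$$
S(y)=h\Big(\tfrac12-\tfrac12\sqrt{(1-y)^2+a^2y^2}\Big),\qquad I(y)=S(y)-by .
$$
Both are strictly concave. The maximum of $S$ is attained at $y_1=1/(1+a^2)$, so
$$
r_*(W_a)=h\Big(\frac12-\frac{a}{2\sqrt{1+a^2}}\Big).
$$
Since $I'(y_1)=-b<0$, the maximum of $I$ is attained at some $y_0<y_1$. Theorem 5.1 yields
$$
C_r(W_a,W_a)=\begin{cases}C(W_a)&\text{if }0\le r\le S(y_0),\\ r-b\,y(r)&\text{if }S(y_0)<r<r_*(W_a),\\ 0&\text{if }r>r_*(W_a),\end{cases}
$$
where $y(r)\in(y_0,y_1)$ solves $S(y)=r$. In the middle range the capacity decreases strictly from $C(W_a)$ towards $I(y_1)>0$, and then it jumps to zero.

For $a=\frac12$, the capacity is about $0.36$ up to $r\approx0.70$. It falls to about $0.20$ as $r$ approaches $r_*\approx0.85$.

The example also shows a discontinuity in the channel. For $a=0$ we have the classical Z-channel, with $r_*=0$ and $C_r=0$ for all $r$. Yet $r_*(W_a)\to1$ as $a\downarrow0$. An arbitrarily small off-diagonal entry thus forces Eve to keep almost one qubit for every qubit she receives.

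On the other hand, positive capacity persists when Bob's channel is slightly worse than Eve's.

**Corollary 6.2.** *Let $0\le r<r_*(V)$, and put $W^\eta(x)=(1-\eta)V(x)+\eta\mathbb 1/d$ for $0\le\eta\le1$. Then $C_{\rm SID}(W^\eta,V)=C_r^{\rm sim}(W^\eta,V)=0$, whereas*
$$
\lim_{\eta\to0}C_r(W^\eta,V)=C_r(V,V)>0 .
$$

**Proof.** Eve can produce Bob's output from her own, so $C_S(W^\eta,V)=0$ and $C_{\rm SID}(W^\eta,V)=0$. She can then also perform the POVM of a simultaneous code, so $C_r^{\rm sim}(W^\eta,V)=0$.

Theorem 4.3 and data processing give $C_r(W^\eta,V)\le U_r(V,V)=C_r(V,V)$.

For the lower bound, let $P$ have full support and $S_V(P)>r$. By Lemma 3.2, $I(P;W^\eta)>\chi_r(P;V^\circ)$ for all small $\eta$. Theorem 4.1 then gives $\liminf_{\eta\to0}C_r(W^\eta,V)\ge I(P;V)$. As in the proof of Theorem 5.1, the supremum over these $P$ is $C_r(V,V)$. ∎

## VII. Conclusions

For a given wiretapper channel $V$, we have found the memory rate at which the converse of the dichotomy theorem begins to hold. Above $r_*(V)$, zero secrecy capacity rules out secure identification for every main channel. Below $r_*(V)$, the main channel $W=V$ is a counterexample, and its capacity has a single-letter formula. In that range simultaneous codes achieve nothing, although they are optimal in all the models of [5]. Secrecy there depends on the incompatibility of Bob's tests.

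We have not determined the capacity of a public channel at the single point $r=r_*>0$. For general pairs $(W,V)$ we have only the bounds of Section IV. It would also be interesting to know how far the list size $d^{4n}$ can be reduced, and whether the formula extends to compound and arbitrarily varying channels.
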